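# Bounded Tracking by Feedback Linearization with Nearest-Point Saturation: A Sharp Half-Period Rule for Regular Periodic Gaits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vehicle with a periodic gait may be able to produce its reference acceleration only on average, so that saturation never ends. We study PD feedback linearization for a double integrator with bounded convex thrust sets, where the vehicle applies the attainable acceleration nearest to the command. To each gait of period $T$ we attach a lag $\lambda\le T/2$. Suppose the mean reference acceleration is interior to the mean thrust set and the gait is regular, as are all planar gaits and all piecewise analytic gaits of finitely many thrusters. We prove that the error is globally ultimately bounded whenever the derivative gain exceeds $\lambda$ times the proportional gain, whatever the size of the gains and under any bounded noise. Apart from the equality case, this threshold is exact for every one-dimensional gait, and $T/2$ is the best uniform constant in every dimension. Without regularity, small gains still work in the noise-free case with constant reference acceleration, but every pair of scalar gains fails for some gait in dimension eight.

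**Keywords**
Feedback linearization, Gait plan, Saturation, Lyapunov, Ultimate boundedness

## 1. Introduction

Shen, Ma and Tsuchiya [1] steer a tilt vehicle [2] whose yaw swings from side to side. When the swing is large, the reference acceleration is attainable at no instant. They obtained a bounded error for one such gait, one set of gains and zero initial error, with several steps read from numerical plots (see also [3, Chapter 11]). They reported that other settings can be unstable, and proposed extending the proof to more parameters and to references such as circles.

Behind this lies a general question. If a gait makes a reference feasible on average, which gains make the saturated controller follow it?

For constant saturation limits, the double integrator is handled by a Lyapunov function of the form kinetic energy plus a convex potential [4]. Additive disturbances with bounded integrals are treated in [5,6]. A gait changes the shape of the thrust set, so the potential varies in time and can pump energy into the error.

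Persistently excited feedback [7,8] lets the control vanish for part of the time, but the loops studied there are linear. In [9], a saturated loop with a rotating input direction is stabilized by averaging in a small parameter. Periodic monotone nonlinearities are the subject of Altshuller's multipliers [10,11]. Such tests use only the period, the convexity of the potential and a slope bound, and they hold in every dimension. Proposition 5 shows that no test of this kind can give our main result.

The closest sharp result we know is for the discrete-time double integrator with constant limits. There, a condition on the ratio of the gains separates global stability from periodic oscillation [12].

In this article, we show that at large errors a regular gait costs no more than a delay $\lambda\le T/2$, which is computed from the thrust sets alone. The main result, Proposition 2, states that $K_1\succ\lambda K_2$ gives global boundedness for references that are strictly feasible on average. It needs neither a fast gait nor small gains. Proposition 3 is the converse for each one-dimensional gait.

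Our control law differs from that of [1] in two ways. The thrust has an upper bound, and saturation is resolved by the nearest attainable acceleration instead of by clipping each propeller. Proposition 4 shows that, under the upper bound, clipping can fail on the vehicle of [1] for all diagonal gains.

Let $e$ be the tracking error. We call the loop *uniformly ultimately bounded* (UUB) if there is an $R$ such that, for every $R_0$, there are $R_1,t_1$ for which $|(e,\dot e)(t_0)|\le R_0$ implies

$$|(e,\dot e)(t)|\le R_1\quad(t\ge t_0),\qquad |(e,\dot e)(t)|\le R\quad(t\ge t_0+t_1).$$

Section 2 gives the dynamics, Section 3 the references and gaits, and Section 4 the controller. Section 5 states the stability results, which are proved in Sections 6 and 7. Section 8 returns to the tilt vehicle. Section 9 concludes and discusses gaits that are not regular.

## 2. Dynamics of the Vehicle

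The position $x\in\mathbf R^d$ obeys

$$\ddot x=f,\qquad f(t)\in W(t).\tag{1}$$

A *gait* is a measurable, uniformly bounded, $T$-periodic family of nonempty compact convex sets $W(t)$. These sets may have empty interior and need not have a common point.

For example, put $b(\varphi)=(\cos\varphi,\sin\varphi)$. The tilt vehicle of [1], with yaw $\Lambda(t)$, half-angle $\theta=\pi/6$ and maximal thrust $F$ per unit mass, has

$$W(t)=\{F_1\,b(\Lambda(t)+\theta)+F_2\,b(\Lambda(t)-\theta):\ 0\le F_1,F_2\le F\}.\tag{2}$$

We describe a gait by its support function

$$H_t(y)=\max_{f\in W(t)}f\cdot y.\tag{3}$$

The subdifferential $\partial H_t(y)$ is the set of maximizers in (3). A bar denotes the mean over one period. The *mean thrust set* $\bar W$ is the compact convex set with support function $\bar H$.

## 3. Reference and Gait Plan

### 3.1. Reference

We consider the references

$$x_r(t)=x_0+v_0t+\tfrac12at^2+\delta(t),\tag{4}$$

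where $\delta,\dot\delta,\ddot\delta$ are bounded. They include the accelerated line of [1] and all uniform circular motions. The error is $e=x_r-x$. We call the reference *feasible* if

$$a\in\operatorname{int}\bar W.\tag{5}$$

**Proposition 1**

If (5) fails, then there are initial states from which every admissible input gives an unbounded error.

**Proof**

There is a unit vector $y$ with $a\cdot y\ge\bar H(y)$. Hence

$$y\cdot\dot e(t)\ge y\cdot\dot e(0)+y\cdot(\dot\delta(t)-\dot\delta(0))+\int_0^t(\bar H-H_s)(y)\,ds.$$

The last two terms are bounded. If $y\cdot\dot e(0)$ is large, then $y\cdot\dot e\ge1$ for all $t\ge0$. ∎

### 3.2. Lag of a Gait

The *lag* $\lambda$ is the least nonnegative number for which

$$X_t=\lambda\bar H+\frac1T\int_0^T\Big(s-\frac T2\Big)H_{t-s}\,ds\tag{6}$$

is a convex function for every $t$.

With $T/2$ in place of $\lambda$, the right side is $\frac1T\int_0^TsH_{t-s}\,ds$, which is convex. Limits of convex functions are convex, so the lag exists and $\lambda\le T/2$. A constant gait has lag zero. Equation (6) gives

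$$\partial_tX_t=\bar H-H_t,\qquad \bar X=\lambda\bar H.\tag{7}$$

Thus $X_t$ records how far the gait has fallen behind its mean thrust capacity.

### 3.3. Regular Gaits

Finitely many hyperplanes through the origin cut $\mathbf R^d$ into open convex cones, called *chambers*. For an open cone $\mathcal C$, let $\operatorname{osc}_t(\mathcal C)$ be the diameter of $\bigcup_{y\in\mathcal C}\partial H_t(y)$. It is measurable in $t$, since countably many difference quotients of $H_t$ determine it.

A gait is *regular* if, for every $\varepsilon>0$, the hyperplanes can be chosen so that $\overline{\operatorname{osc}}(\mathcal C)\le\varepsilon$ for each chamber. Adding hyperplanes preserves this inequality.

**Lemma 1 (Sufficient Conditions for Regularity)**

Each of the following conditions implies regularity.

a. $d\le2$.

b. $W(t)$ takes finitely many values, all of them polytopes.

c. For every $y\ne0$, the set $\partial H_t(y)$ is a single point for almost every $t$.

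d. $W$ is a finite Minkowski sum of gaits, each lying in a fixed subspace and regular there.

e. $W(t)=\sum_{i=1}^m[c_i,c_i']\,b_i(t)$, where each bounded periodic thrust vector $b_i$ is piecewise analytic or moves measurably in a fixed two-dimensional subspace.

**Proof**

a. The case $d=1$ is immediate. In the plane, as a direction approaches $y$ from one side, the maximizers in (3) converge to one endpoint of $\partial H_t(y)$. By dominated convergence, each direction has an open sector on either side with mean oscillation at most $\varepsilon$. Cover the circle by finitely many of the resulting neighborhoods. Take the lines through their centers and ends.

b. Take the hyperplanes normal to the differences of vertices.

c. By upper semicontinuity of $\partial H_t$ and dominated convergence, each direction has a conical neighborhood with mean oscillation at most $\varepsilon$. Hyperplanes whose normals form a fine net give chambers of small angular diameter. By compactness of the sphere, each such chamber lies in one of these neighborhoods.

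d. Extend the hyperplanes of each summand orthogonally to its subspace, and use all of them. The oscillation of the sum is at most the sum of the oscillations.

e. A planar thruster is covered by a. Split a piecewise analytic thruster into one summand for each analytic piece, equal to $\{0\}$ outside that piece. For nonzero $y$ in the span of the piece, $y\cdot b_i(t)$ has only isolated zeros inside the piece, so c applies in this span. Conclude by d. ∎

## 4. Feedback Linearization with Saturation

As in [1], the desired acceleration comes from a PD controller:

$$\ddot x_d=\ddot x_r+K_1\dot e+K_2e+\nu_0(t).\tag{8}$$

The gains $K_1,K_2$ are symmetric positive definite matrices. The bounded measurable signal $\nu_0$ represents measurement noise.

**Control Law (Nearest-Point Saturation)**

$$f(t)=\operatorname*{arg\,min}_{f'\in W(t)}|f'-\ddot x_d(t)|.\tag{9}$$

**Remark 1**

When $\ddot x_d\in W(t)$, Equation (9) is exact feedback linearization. For orthogonal thrusters, it is the same as clipping each thrust. It uses only the present set $W(t)$. Since the nearest-point map is Lipschitz and bounded, solutions are unique and exist for all time.

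## 5. Stability with Saturation

**Proposition 2 (Main Result)**

If the gait is regular, the reference (4) is feasible, and

$$K_1-\lambda K_2\ \text{ is positive definite},\tag{10}$$

then the loop (1), (8), (9) is UUB. The bounds depend on $\delta$ and $\nu_0$ only through upper bounds on $|\delta|,|\dot\delta|,|\ddot\delta|,|\nu_0|$.

**Proposition 3 (Exactness in One Dimension)**

If $d=1$, the reference is feasible, $\delta=\nu_0=0$, and $0<K_1<\lambda K_2$, then the loop has periodic error trajectories of arbitrarily large amplitude. In particular, it is not UUB.

**Inference 1 (Half-Period Rule)**

Let the gains be diagonal, and let $\tau$ be the smallest ratio of derivative to proportional gain among the axes.

If $\tau>T/2$, then the loop is UUB for every regular gait of period $T$ and every feasible reference.

If $\tau<T/2$, then it is not UUB for some regular gait of period $T$ and some feasible reference.

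The first part follows from Proposition 2 and $\lambda\le T/2$. The second is proved at the end of Section 7.

**Remark 2 (Measurement Delay)**

Since $\ddot e$ is bounded, $K_1\dot e(t-t_d)+K_2e(t-t_d)$ equals $(K_1-t_dK_2)\dot e(t)+K_2e(t)$ plus a bounded term, which can be put into $\nu_0$. With a measurement delay $t_d$, Proposition 2 therefore holds with $\lambda+t_d$ in place of $\lambda$.

## 6. Proof of Proposition 2

A large error does not force every thruster to its limit. Some components of the command may stay small and chatter, and we have no useful pointwise estimate for them. The proof removes these components by a projection and shows that the remaining ones lose energy.

**Lemma 2 (Normalized Loop)**

Put

$$z=K_2^{1/2}(e-\delta),\quad p=\dot z,\quad\Theta=K_2^{-1/2}K_1K_2^{-1/2},\quad w=z+\Theta p,\quad u=K_2^{1/2}(f-a).$$

Let $h_t$ be the support function of $U(t)=K_2^{1/2}(W(t)-a)$. Then $U$ has the same lag as $W$, and is regular if $W$ is. Further, for some constant $N$,

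$$\dot w=p-\Theta u,\qquad\dot p=-u,\qquad u\in\partial h_t(w+\nu),\qquad|\nu|\le N.\tag{11}$$

**Proof**

An invertible linear change of variables and the addition of a linear function preserve both the convexity in (6) and regularity.

By (9), $f$ maximizes $(\ddot x_d-f)\cdot f'$ over $f'\in W(t)$. Hence $u\in\partial h_t(K_2^{-1/2}(\ddot x_d-f))$. This argument equals $w+\nu$ with

$$\nu=K_2^{-1/2}(\ddot x_r+K_1\dot\delta+K_2\delta+\nu_0-f),$$

which is bounded. The differential equations follow from $\ddot e-\ddot\delta=a-f$. ∎

Let $\chi_t$ be the convex function (6) for $U$, and let $M$ bound the norm of every point of every $U(t)$. Then $h_t$ is $M$-Lipschitz and $\chi_t$ is $TM$-Lipschitz. By (5) and (10), there are $\rho\in(0,M]$ and $\eta\in(0,1]$ with

$$\bar h(y)\ge\rho|y|,\qquad\Theta\succeq(\lambda+2\eta)I.\tag{12}$$

In this section, $C$ denotes constants that depend only on $T,M,N,\Theta,\eta$.

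**Lyapunov Candidate**

We add a term built from the lag to the classical function of [4]:

$$\mathscr L(t,w,p)=\tfrac12|p|^2+\bar h(w-\eta p)+\frac{\chi_t(w-\eta p)-\chi_t(w)}{\eta}.\tag{13}$$

It is locally Lipschitz and satisfies

$$\tfrac12|p|^2+\rho|w|-C|p|\ \le\ \mathscr L\ \le\ \tfrac12|p|^2+M|w|+C|p|.\tag{14}$$

**Lemma 3 (Derivative along a Projected Solution)**

Let $P$ be a fixed orthogonal projection. Along a solution of (11), put

$$y_1=Pw,\qquad y_2=P(w-\eta p),\qquad\xi=(I-P)w+\nu.$$

Then, for almost every $t$ and all $\alpha\in\partial\bar h(y_2)$ and $\zeta_i\in\partial\chi_t(y_i)$,

$$\frac d{dt}\mathscr L(t,Pw,Pp)\le\frac{\Delta_t(\xi)}\eta-P\alpha\cdot(\Theta-\eta I)u+P\zeta_2\cdot u-\frac{P(\zeta_2-\zeta_1)\cdot\Theta u}\eta,\tag{15}$$

where

$$\Delta_t(\xi)=h_t(y_1)-h_t(y_1+\xi)-h_t(y_2)+h_t(y_2+\xi).\tag{16}$$

**Proof**

Suppose $\psi$ is convex, and $y(\cdot)$ and $\psi(y(\cdot))$ are differentiable at $t$. For $\zeta\in\partial\psi(y(t))$, the function $\psi(y(s))-\zeta\cdot y(s)$ is minimal at $s=t$. So the derivative of $\psi(y(\cdot))$ is $\zeta\cdot\dot y$.

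Since the functions $h_s$ are uniformly Lipschitz, almost every $t$ is a Lebesgue point of $s\mapsto h_s(y)$ for all $y$ at once. Using (7), the left side of (15) is therefore almost everywhere equal to

$$-u\cdot Pp+\alpha\cdot\dot y_2+\frac{(\bar h-h_t)(y_2)-(\bar h-h_t)(y_1)+\zeta_2\cdot\dot y_2-\zeta_1\cdot\dot y_1}{\eta}.$$

Here $\dot y_1=Pp-P\Theta u$ and $\dot y_2=Pp-P(\Theta-\eta I)u$. Also $y_1-y_2=\eta Pp$ and $u\in\partial h_t(y_1+\xi)$. Convexity gives

$$-\eta\,u\cdot Pp\le h_t(y_2+\xi)-h_t(y_1+\xi),$$

$$\eta\,\alpha\cdot Pp\le\bar h(y_1)-\bar h(y_2),\qquad(\zeta_2-\zeta_1)\cdot Pp\le0.$$

Substituting these three inequalities yields (15). ∎

**Remark 3**

For $P=I$, we have $|\Delta_t(\xi)|\le2MN$. Thus, along every solution,

$$\dot{\mathscr L}\le C.\tag{17}$$

**Lemma 4 (Fast Crossings Are Rare)**

Let $A\ge1$, $\gamma\in(0,1)$ and $C_0>0$. There are $r$ and $S'$ with the following property. If absolutely continuous scalar or vector functions satisfy $|\dot\phi-\psi|\le C_0$ and $|\dot\psi|\le C_0$, then the times at which

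$$|\phi|+|\psi|>r\quad\text{and}\quad|\phi|\le A(1+|\psi|)$$

fill at most a fraction $\gamma$ of any interval of length at least $S'$.

**Proof**

Put $S'=6A/\gamma$. If $t_1,t_2$ are two such times with $|t_2-t_1|\le S'$, then

$$|\psi(t_1)|\,|t_2-t_1|\le|\phi(t_1)|+|\phi(t_2)|+C_0(S'+S'^2)\le2A|\psi(t_1)|+C_1,$$

where $C_1$ does not depend on $r$. Moreover, $(A+1)(1+|\psi(t_1)|)>r$. For large $r$, it follows that $|t_2-t_1|\le3A$.

These times therefore fill at most a fraction $\gamma/2$ of each interval of length $S'$. A longer interval is covered by such intervals of at most twice its total length. ∎

**Choice of Scales**

Fix $\kappa\in(0,1)$, to be chosen in the Main Proof. The constants $C$ do not depend on $\kappa$.

For a unit vector $n$, put $m_n=|n\cdot w|+|n\cdot p|$. For a subspace $E$ with orthogonal projection $Q$, put $m_E=|Qw|+|Qp|$.

We construct increasing finite sets $\mathcal N_k$ of unit vectors and nondecreasing numbers $r_k$. They define the nested subspaces

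$$E_k(t)=\operatorname{span}\{n\in\mathcal N_k:\ m_n(t)\le r_k\}.$$

Let $\mathcal N_1$ be the standard basis and $r_1=1$. Given $\mathcal N_k$ and $r_k$, make the following choices in order. None depends on the solution.

(i) Choose $B_k\ge1$ such that $m_{E_k(t)}(t)\le B_k$ always holds. This is possible because $\mathcal N_k$ has finitely many subsets.

(ii) Choose a multiple $S_k$ of $T$ with $S_k\ge B_k^2/\kappa$.

(iii) Choose $D_k\ge1$ such that, for any subspace $E$, the bound $m_E(t)\le B_k$ implies $m_E+N\le D_k$ on $[t,t+S_k]$. This is possible because $|u|\le M$.

(iv) Choose a $\kappa$-net $\xi_1,\dots,\xi_{J_k}$ in the ball $|\xi|\le D_k$. By regularity, choose $\mathcal N_{k+1}\supset\mathcal N_k$ so that the hyperplanes normal to its elements give $\overline{\operatorname{osc}}(\mathcal C)\le\kappa/(D_kJ_k)$ for every chamber, for the gait $U$.

(v) Call $t$ a *crossing time* of level $k$ if some $n\in\mathcal N_{k+1}$ satisfies $m_n(t)>r_{k+1}$ and

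$$|n\cdot(w(s)-\sigma p(s))|\le2D_k/\kappa\quad\text{for some }s\in[t,t+S_k],\ \sigma\in[0,\eta].$$

By (11), the displayed condition implies $|n\cdot w(t)|\le A(1+|n\cdot p(t)|)$, with $A$ independent of $r_{k+1}$. Apply Lemma 4 to each pair $(n\cdot w,n\cdot p)$, with $\gamma=\kappa/|\mathcal N_{k+1}|$. This gives $r_{k+1}\ge\max(r_k,D_k)$ and $S_k'$ such that crossing times fill at most a fraction $\kappa$ of any interval of length at least $S_k'$.

We call $t$ *good at level $k$* if it is not a crossing time of that level, and $E_k=E_{k+1}$ holds both at $t$ and at $t+S_k$.

**Lemma 5 (Decrease on a Good Window)**

If $t$ is good at level $k$ and $|w(t)|+|p(t)|>B_k$, then along the solution

$$\mathscr L(t+S_k)-\mathscr L(t)\le(-\eta\rho^2+C\kappa)S_k.\tag{18}$$

**Proof**

We drop the index from $B_k,S_k,D_k$. Put $E=E_k(t)$, and let $P$ be the orthogonal projection onto $E^\perp$. By (i), $E\ne\mathbf R^d$.

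1° The components in $E$ are negligible.

By (iii), the vectors that define $E$ satisfy $m_n(t+S)\le D\le r_{k+1}$. Hence $E\subset E_{k+1}(t+S)=E_k(t+S)$, and $m_E\le B$ at both ends of the window. By (ii) and $\dot p=-u$,

$$|\mathscr L(s,w,p)-\mathscr L(s,Pw,Pp)|\le CB^2\le C\kappa S\quad(s=t,\ t+S),\qquad\Big|\int_t^{t+S}(I-P)u\,ds\Big|\le2\kappa S.\tag{19}$$

2° The projected motion crosses no hyperplane.

Consider the connected set

$$\Gamma=\{P(w(s)-\sigma p(s)):\ s\in[t,t+S],\ \sigma\in[0,\eta]\}.$$

Let $\Gamma'$ consist of the points of $E^\perp$ within distance $D/\kappa$ of $\Gamma$.

If $n\in\mathcal N_{k+1}\setminus E$, then $m_n(t)>r_{k+1}$, because $E_{k+1}(t)=E$. Since $t$ is not a crossing time, $|n\cdot y|>2D/\kappa-D\ge D/\kappa$ on $\Gamma$. Thus $n\cdot y$ has one fixed sign within distance $D/\kappa$ of $\Gamma$. Some basis vector lies outside $E$, so $0\notin\Gamma$.

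If $n\in\mathcal N_{k+1}\cap E$, then $n\cdot y=0$ on $\Gamma'$.

Fix $y_0\in\Gamma$. For each net point $\xi_j$, take a chamber $\mathcal C_j$ whose closure contains $y_0+\xi_j$. This closure is defined by one weak sign condition for each $n$. By the two cases above, it contains $\Gamma'$ and every segment $[y,y+\xi_j]$ with $y\in\Gamma$.

3° The support functions are nearly linear there.

Put $\varepsilon_s=\sum_j\operatorname{osc}_s(\mathcal C_j)$. By (iv), $\bar\varepsilon\le\kappa/D\le\kappa$. On the closure of $\mathcal C_j$, the function $h_s$ is a linear function plus an $\varepsilon_s$-Lipschitz function. Linear functions cancel in (16), so $|\Delta_s(\xi_j)|\le2D\varepsilon_s$.

The vector $\xi$ of Lemma 3 has norm at most $D$, and $\Delta_s$ is $2M$-Lipschitz. Hence

$$|\Delta_s(\xi)|\le2D\varepsilon_s+2M\kappa.\tag{20}$$

Fix $y_*\in\mathcal C_1$, and let $g_s$ be the element of least norm in $\partial h_s(y_*)$. Define the periodic functions

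$$\ell_s=Pg_s,\qquad c_s=\lambda\bar\ell+\frac1T\int_0^T\Big(\sigma-\frac T2\Big)\ell_{s-\sigma}\,d\sigma.$$

On the intersection of $E^\perp$ with the closure of $\mathcal C_1$, the function $h_s(y)-\ell_s\cdot y$ is $\varepsilon_s$-Lipschitz. By integration, $\bar h(y)-\bar\ell\cdot y$ is $\kappa$-Lipschitz there, and $\chi_s(y)-c_s\cdot y$ is $C\kappa$-Lipschitz.

This intersection contains the origin and a ball of $E^\perp$ around each point of $\Gamma$. With (12), we obtain the following bounds for $\bar\ell$ and for the subgradients in Lemma 3:

$$|\bar\ell|\ge\rho-\kappa,\qquad|P\alpha-\bar\ell|\le\kappa,\qquad|P\zeta_i-c_s|\le C\kappa.\tag{21}$$

Next, let $v\in E^\perp$ with $|v|=D/\kappa$. Since $u\in\partial h_s(y_1+\xi)$,

$$u\cdot v\le h_s(y_1+\xi+v)-h_s(y_1+\xi)\le\ell_s\cdot v+\varepsilon_s|v|+2MD.$$

Therefore

$$|Pu-\ell_s|\le\varepsilon_s+2M\kappa.\tag{22}$$

4° Integrate over the window.

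Substituting (20)–(22) into (15) gives

$$\frac d{ds}\mathscr L(s,Pw,Pp)\le-\bar\ell\cdot(\Theta-\eta I)u+c_s\cdot\ell_s+C(\kappa+D\varepsilon_s).$$

The window consists of whole periods. So the last term integrates to at most $C\kappa S$, and (19), (22) give $|\int u\,ds-S\bar\ell|\le C\kappa S$. As in (7), $\dot c_s=\bar\ell-\ell_s$ and $\bar c=\lambda\bar\ell$. Hence

$$\int_t^{t+S}c_s\cdot\ell_s\,ds=\int_t^{t+S}c_s\cdot(\bar\ell-\dot c_s)\,ds=S\lambda|\bar\ell|^2.$$

The increment of the projected candidate is thus at most

$$-S\,\bar\ell\cdot\big(\Theta-(\lambda+\eta)I\big)\bar\ell+C\kappa S.$$

Now (12), (19) and (21) give (18). ∎

**Main Proof**

Put $k_*=\lceil d/\kappa\rceil$. Choose $S_*$ larger than $S_k'$ and $S_k/\kappa$ for all $k\le k_*$. Consider an interval $\mathcal I=[t_0,t_0+S_*]$ on which $|w|+|p|>\max_{k\le k_*}B_k$.

1° Select a level.

At each time, the chain $E_1\subset E_2\subset\cdots$ has at most $d$ strict inclusions. So, for some $k\le k_*$, the set of times in $\mathcal I$ with $E_k\ne E_{k+1}$ has measure at most $\kappa S_*$. The times in $[t_0,t_0+S_*-S_k]$ that are not good at this level then have measure at most $3\kappa S_*$.

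2° Select the windows.

Consider the windows of length $S_k$ inside $\mathcal I$ that start at $t_0+\sigma+jS_k$, $j=0,1,\dots$ By averaging over $\sigma\in[0,S_k)$, there is a $\sigma$ for which at most $3\kappa S_*/S_k$ starting times are not good. The good windows then cover $\mathcal I$ except for a length of at most $3\kappa S_*+2S_k\le5\kappa S_*$.

Use Lemma 5 on the good windows and (17) elsewhere. The increment of $\mathscr L$ over $\mathcal I$ is at most $(-\eta\rho^2+C\kappa)S_*$. We now fix $\kappa$ so small that

$$\mathscr L(t_0+S_*)-\mathscr L(t_0)\le-\tfrac12\eta\rho^2S_*.\tag{23}$$

3° Conclude.

By (14) and $|u|\le M$, there is a value $\mathscr L_*$ such that $\mathscr L(t_0)\ge\mathscr L_*$ forces the required lower bound on $|w|+|p|$ throughout $\mathcal I$.

Sample the solution every $S_*$ time units. By (23), the samples of $\mathscr L$ fall by a fixed amount whenever they are at least $\mathscr L_*$. By (17), $\mathscr L$ rises by at most $CS_*$ between consecutive samples. Hence $\mathscr L\le\max(\mathscr L(t_0),\mathscr L_*)+2CS_*$ at all later times. Moreover, $\mathscr L\le\mathscr L_*+2CS_*$ after a time bounded in terms of $\mathscr L(t_0)$.

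By (14) and Lemma 2, the loop is UUB. ∎

## 7. Proof of Proposition 3

At large amplitude, the error makes long parabolic swings and receives a kick at each zero crossing, as in bouncing-ball models of Fermi acceleration [13]. We lock the swings to the gait so that the kicks cancel.

1° Find the kick.

Use the variables of Lemma 2, and put $\tau=K_1/K_2$. Write $U(t)=[u^-(t),u^+(t)]$. Then $u$ is $K_2w$ clipped to $U(t)$, so $u=u^\pm$ when $\pm w\ge M/K_2$.

By (5), the numbers $\beta_1=\overline{u^+}$ and $\beta_2=-\overline{u^-}$ are positive. Let $G^\pm$ be the periodic primitive of $u^\pm-\overline{u^\pm}$ with mean zero. By (7), the slopes of $\chi_t$ are $\lambda\beta_1-G^+$ on the right and $-\lambda\beta_2-G^-$ on the left. Hence

$$\lambda=\max_t\frac{G^+(t)-G^-(t)}{\beta_1+\beta_2}.\tag{24}$$

Define $\sigma_1=p+G^+-\tau\beta_1$ and $\sigma_2=-p-G^--\tau\beta_2$. Then

$$\sigma_1+\sigma_2=g(t):=G^+(t)-G^-(t)-\tau(\beta_1+\beta_2).\tag{25}$$

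The continuous periodic function $g$ has a negative mean. Its maximum is positive, because $\tau<\lambda$. Choose $t_-<t_+$ and $\gamma>0$ with $g(t_-)<-2\gamma$ and $g(t_+)>2\gamma$.

2° Compute the swings.

While $u=u^+$, we have $\dot\sigma_1=-\beta_1$, and $\dot w-\sigma_1$ is a fixed periodic function with mean zero. While $u=u^-$, we have $\dot\sigma_2=-\beta_2$, and the same holds for $-\dot w-\sigma_2$.

For $i=1,2$, start swing $i$ at time $s_i$ from $w=0$ and $\sigma_i=v+x_i$. Here $s_i,x_i$ range over a fixed compact set and $v\to\infty$. The solution leaves the strip $|w|\le M/K_2$ in time $O(1/v)$. Until it returns to $w=0$,

$$\sigma_i=v+x_i-\beta_i(t-s_i)+O(1/v),\qquad|w|=(v+x_i)(t-s_i)-\tfrac12\beta_i(t-s_i)^2+O(1).$$

The first return therefore occurs at time $s_i+2(v+x_i)/\beta_i+O(1/v)$, with $\sigma_i=-(v+x_i)+O(1/v)$. Near the return, $|\dot w|\ge v-O(1)$. So the return time and state depend continuously on $(s_i,x_i)$.

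3° Join the swings.

By Dirichlet's simultaneous approximation theorem, there is a sequence $v\to\infty$ along which $2v/\beta_i=m_iT+o(1)$, with positive integers $m_1,m_2$.

For $(i,j)=(1,2)$ and $(2,1)$, we require swing $i$ to end at time $s_j+m_iT$ with $g(s_j)-\sigma_i=v+x_j$. By (25) and periodicity, it then continues as a shifted copy of swing $j$.

Substitute $x_i=\beta_i(s_j-s_i)/2+y_i$. The four requirements become

$$2y_i/\beta_i+o(1)=0,\tag{26}$$

$$g(s_j)+\tfrac12(\beta_1+\beta_2)(s_j-s_i)+y_i-y_j+o(1)=0.\tag{27}$$

The remainders are continuous and uniformly small on the box $s_1,s_2\in[t_-,t_+]$, $|y_1|,|y_2|\le\gamma$.

For large $v$, the left side of (26) is negative on the face $y_i=-\gamma$ and positive on $y_i=\gamma$. The left side of (27) is negative on $s_j=t_-$ and positive on $s_j=t_+$.

The Poincaré–Miranda theorem [14] states that a continuous map from a box in $\mathbf R^n$ to $\mathbf R^n$ has a zero if each component has opposite signs on the corresponding pair of opposite faces. Thus (26), (27) have a solution. It gives an error trajectory of period $(m_1+m_2)T$ with $\max w\sim v^2/(2\beta_1)$. ∎

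**Proof of the Second Part of Inference 1**

Take $x_r=0$ and $\nu_0=0$. Let $W(t)=[-1,1]^d$ on one interval of length $\mu T$ per period, and $W(t)=\{0\}$ otherwise. This gait is regular, and the axes decouple. By (24), each axis has lag $(1-\mu)T/2$, which exceeds $\tau$ for small $\mu>0$. Apply Proposition 3 to an axis with gain ratio $\tau$. ∎

This pulsed gait is the continuous-time counterpart of the system in [12].

## 8. Results for the Tilt Vehicle

By Lemma 1, every measurable periodic yaw $\Lambda(t)$ gives a regular gait (2). So Proposition 2 applies to every yaw plan of this vehicle.

A penguin gait alternates between two support functions $H^+$ and $H^-$, for half a period each. Equation (6) becomes

$$X_t=\tfrac12(\lambda-\psi(t))H^++\tfrac12(\lambda+\psi(t))H^-,$$

where $\psi$ is a triangular wave of amplitude $T/4$. Hence $\lambda\le T/4$.

Under (9), every feasible reference is therefore tracked with bounded error, from every initial state and for every swing amplitude, once both gain ratios exceed $T/4$. The ratios in [1] are $2$ and $1/2$, so this covers all $T<2$. The period $T=2$ used there is the equality case of this bound.

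We now compare (9) with clipping.

**Proposition 4 (Clipping Can Fail for All Diagonal Gains)**

Consider (2) with the penguin gait $\Lambda=\pm\pi/3$. Take $a=F(\sqrt3/4,\,5/8)$ and $\delta=\nu_0=0$. This reference is feasible.

If the thrusts are found by inverting the dynamics and clipping each to $[0,F]$, then for all diagonal gains the solution with zero initial error has unbounded error.

**Proof**

The four thrust directions are $(0,1)$, $(\sqrt3/2,1/2)$, $(\sqrt3/2,-1/2)$ and $(0,-1)$. The set $\bar W$ consists of $F/2$ times their combinations with coefficients in $[0,1]$. The coefficients $15/16,\ 7/8,\ 1/8,\ 1/16$ give $a$, so (5) holds.

In each half period, only the oblique propeller acts along the first axis. Its command is $2/\sqrt3$ times the first component of $\ddot x_d$. The first error component therefore stays zero, and this propeller always delivers $F/2$. Its lateral effect cancels over a period.

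The other propeller contributes at most $F/2$ to the mean lateral acceleration. So the lateral velocity error grows by at least $FT/8$ in each period. ∎

## 9. Conclusions and Discussions

For regular gaits, feasibility on average and the inequality $K_1\succ\lambda K_2$ make the nearest-point controller globally bounded. The lag is the exact threshold in one dimension, and half the period is the exact uniform threshold in every dimension.

It remains to discuss regularity. In high dimension, it cannot be removed. The construction below fits a gait to prescribed periodic signals, in the spirit of the destabilizing nonlinearities of [15,16].

**Proposition 5**

For any $T,k_1,k_2>0$, there is a gait of period $T$ in $\mathbf R^8$ with the following properties. Every $W(t)$ contains a fixed ball around the origin. The loop with $K_i=k_iI$, $x_r=0$ and $\nu_0=0$ has periodic solutions of arbitrarily large amplitude.

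**Proof**

Identify $\mathbf R^8$ with $\mathbf C^2\times\mathbf C\times\mathbf C$, with the real inner product. If a component of $f$ is proportional to $\exp(\mathrm i\omega t)$, take $e=f/\omega^2$ in that component. Then $\ddot e=-f$, and the corresponding component of $y=\ddot x_d-f$ is $g(\omega)f$, where

$$g(\omega)=k_2/\omega^2-1+\mathrm ik_1/\omega.$$

Such a motion obeys (9) if $f(t)$ maximizes $y(t)\cdot f'$ over $W(t)$.

Put $\Omega=2\pi/T$. Choose an integer $m>\max(1,4k_1/(k_2T))$ so large that $\omega_0=\Omega/m$ satisfies

$$A:=\omega_0\,g(\omega_0)+(\Omega-\omega_0)\,g(\omega_0-\Omega)=\frac{k_2}{\omega_0}+\frac{k_2}{\Omega-\omega_0}-\Omega>0.$$

Define $\epsilon>0$ by $\epsilon^2k_1^2/k_2=A(1-\cos(2\pi/m))$.

For $j\ge1$, put $\xi_j=(\cos2^{-j},\sin2^{-j})$ and $\omega_j=\omega_0/N_j$. Choose the integer $N_j\ge j$ so large that $g(\omega_j)=g_j'+\mathrm ig_j''$ satisfies

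$$g_j'\ge k_2/(2\omega_j^2),\qquad g_j'\ge|g(\omega_j)|\cos2^{-j-1}.\tag{28}$$

Define the $mN_jT$-periodic signals

$$f_j(t)=\Big(\epsilon\exp(\mathrm i\omega_jt)\,\xi_j,\ \sqrt{\omega_0}\,\exp(\mathrm i\omega_0t),\ \sqrt{\Omega-\omega_0}\,\exp(\mathrm i(\omega_0-\Omega)t)\Big),$$

and let $y_j$ be the corresponding signals $y$. We claim that

$$y_j(t)\cdot\big(f_j(t)-f_l(t+nT)\big)\ge0\qquad(j,l\ge1,\ n\in\mathbf Z).\tag{29}$$

The last two components contribute $A(1-\cos(2\pi n/m))\ge0$.

1° Suppose $l\ne j$. Then $0<\xi_j\cdot\xi_l\le\cos2^{-j-1}$. By (28), the first block also contributes a nonnegative amount.

2° Suppose $l=j$. We may take $0\le n<mN_j$. With $\vartheta=\omega_jnT\in[0,2\pi)$, the first block contributes

$$\epsilon^2\big(g_j'(1-\cos\vartheta)-g_j''\sin\vartheta\big)\ \ge\ -\epsilon^2\frac{g_j''^2}{2g_j'}\ \ge\ -\epsilon^2\frac{k_1^2}{k_2}.$$

This contribution is negative only if $0<\tan(\vartheta/2)<g_j''/g_j'$. By (28), that forces $0<n<4k_1/(k_2T)<m$. For such $n$, the last two components compensate it by the choice of $\epsilon$. This proves (29).

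Finally, $y_j\cdot f_j=\epsilon^2g_j'+A$, while $|y_j|$ is at most $2\epsilon g_j'$ plus a constant. So there is a $\rho>0$ with $y_j\cdot f_j\ge\rho|y_j|$ for all $j$.

Let $W(t)$ be the closed convex hull of the ball of radius $\rho$ and all points $f_l(t+nT)$. This gait is bounded, periodic and continuous in $t$. Each $f_j$ obeys (9), and its error has amplitude at least $\epsilon/\omega_j^2\to\infty$. ∎

Nevertheless, the half-period rule survives for each fixed gait if the gains are small enough. The proof compares the command at times one period apart, which is the idea behind the multipliers of [10,11].

**Proposition 6**

Take any gait in any dimension, with $K_i=k_iI$ and $\delta=\nu_0=0$. Suppose $\bar W$ contains the ball of radius $\rho>0$ around $a$, and every $W(t)$ lies within distance $M$ of $a$. If

$$\Big(k_1-\frac T2k_2\Big)\rho^2>\frac{k_1^2TM^2}8,\tag{30}$$

then the loop is UUB. For a fixed ratio $k_1/k_2>T/2$, all sufficiently small gains satisfy (30).

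**Proof**

In this proof, put $w=k_1\dot e+k_2e$ and $u=f-a$, and let $h_t$ be the support function of $W(t)-a$. Then $\ddot e=-u$, and $u$ attains the maximum in

$$\Phi_t(w)=\max_{u'\in W(t)-a}\big(u'\cdot w-\tfrac12|u'|^2\big).$$

After the first period, define

$$(q_0,q_1,q_2)(t)=\frac1T\int_0^T\Big(1,\ T-s,\ \frac{s(T-s)}2\Big)u(t-s)\,ds.$$

Direct calculation gives

$$T\dot q_0=u(t)-u(t-T),\qquad\dot q_1=u-q_0,\qquad\dot q_2=q_1-\tfrac T2q_0,$$

$$w(t)-w(t-T)=T(k_2\dot e+k_2q_1-k_1q_0).$$

The maximand is strongly concave and $\Phi_{t-T}=\Phi_t$. Hence

$$\Phi_t(w(t))-\Phi_t(w(t-T))\le u\cdot\big(w(t)-w(t-T)\big)-\tfrac12T^2|\dot q_0|^2.$$

Define

$$V=\frac{k_2}2|\dot e|^2+\frac1T\int_{t-T}^t\Phi_s(w(s))\,ds+q_0\cdot(k_1q_1-k_2q_2)-\frac{k_2}2|q_1|^2.$$

By (30), $k_1>k_2T/2$, so $|k_1q_1-k_2q_2|\le k_1MT/2$. The relations above yield

$$\begin{aligned}\dot V&\le-\Big(k_1-\frac T2k_2\Big)|q_0|^2-\frac T2|\dot q_0|^2+\dot q_0\cdot(k_1q_1-k_2q_2)\\&\le-\Big(k_1-\frac T2k_2\Big)|q_0|^2+\frac{k_1^2TM^2}8.\end{aligned}\tag{31}$$

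During one period, $w$ changes by $O(1+|\dot e|)$. Both $\Phi_s(w(s))$ and $u(s)\cdot w(s)$ are within $M^2/2$ of $h_s(w(s))$. Therefore

$$V=\tfrac{k_2}2|\dot e|^2+\bar h(w)+O(1+|\dot e|),\qquad q_0\cdot w\ge\rho|w|-O(1+|\dot e|).\tag{32}$$

Given a small $\gamma>0$, choose $A$ so that $|q_0|\ge\rho-\gamma$ whenever $|w|>A(1+k_2|\dot e|)$. Apply Lemma 4 to $(w,k_2\dot e)$. On an interval of length $S'$ where the state stays large, the remaining times fill at most a fraction $\gamma$.

For $\gamma$ small enough, (30) and (31) show that $V$ falls by a fixed amount on each such interval. Since $\dot V$ is bounded above and (32) holds, step 3° of the Main Proof applies. ∎

Together with Proposition 1, this settles the existence question for every gait, when the reference acceleration is constant and there is no noise. Some control law makes the loop UUB if and only if (5) holds, and the law (8), (9) with suitable gains then does so.

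Three questions remain open. We have not decided the equality case of (10), or the exact threshold of an individual gait whose axes are coupled. The least dimension in which the half-period rule needs regularity lies between three and eight. Finally, the ultimate bound from Section 6 passes through many scales, and a bound of practical size would need a further argument.
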